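\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Locating Frequency Bands of Amplitude-Modulated Gaussian Time Series without Local Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Biomedical signals are commonly summarized over frequency bands, whose end points can be estimated as the frequencies at which the time-varying behavior of the spectrum changes. The theory for this problem has been built for one locally stationary record, whose dynamics slow down as it grows. We show that no slowing is needed, and that records with unrelated dynamics can be pooled, in the following model. Each of $n$ subjects provides $T$ observations of a Gaussian series of fixed dimension $p$: a stationary background plus band-passed white noises multiplied by real positive semidefinite amplitudes. Background spectra and amplitudes are bounded, unknown and subject-specific. The bands are shared, have width at least $\delta$, and differ from their neighbors by at least a fixed amount. If the amplitudes contain no frequency above $b\le\delta/(100p)$ and $n$ is at most polynomial in $T$, the minimax risk for the partition points, whose number is unknown, has exact order $1/(T\sqrt n)$. For one record, the rate $1/T$ also holds whenever the mean square increment of the amplitudes is below a fixed constant. Consistent estimation is possible in every fixed dimension when $b\le\delta/100$, whereas even the number of bands is not identifiable when $12\delta\le b\le1/2$.
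\end{abstract}

\section{Introduction}

Electroencephalography (EEG) and similar signals are interpreted through the power in a few frequency bands. Conventional bands do not suit every population or experiment \citep{klimesch,doppelmayr}, so it is natural to estimate them. An investigator who wants more accurate end points can record for longer or enroll more subjects. Neither option makes the signal vary more slowly. The experiment analyzed by \citet{sb} alternates eyes-open and eyes-closed blocks of about 15 seconds, and a longer session would contain more blocks of the same length. An additional subject brings a new background spectrum and a new pattern of rising and falling power. The question is how accurately such data determine the bands.

Time-frequency analysis suggests a pessimistic answer. An amplitude that fluctuates at frequencies up to $b$ smears a sharp spectral edge over a width of order $b$, and a window short enough to follow the amplitude cannot resolve finer detail. This is the uncertainty principle for evolutionary spectra \citep{priestley}. It can be avoided when the modulation is known, as in \citet{parzen} and in \citet{guillaumin}, who estimate parametric spectra at rate $T^{-1/2}$ under rapid known modulation. Unknown nonnegative low-pass amplitudes are studied in the demodulation literature \citep{gabrielaitis}, where the aim is to recover the amplitude itself.

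In statistics, band estimation has been developed for the locally stationary processes of \citet{dahlhaus}. \citet{bruce} define partition points as the frequencies at which the demeaned time-varying spectrum changes, and \citet{bagchi} treat functional series. The closest work is \citet{sb}, which proposes an $L_2$ discrepancy measure and a bootstrap search for multivariate series and states consistency for the number of partition points. The first problem left open there is to produce one set of bands from several subjects. All three methods use windows of length $o(T)$ and search the corresponding Fourier grid. For a stationary Gaussian series with a parametric spectrum, the location of a jump was studied by \citet{taniguchi}. Spectra of replicated series have been estimated by, among others, \citet{chau} and \citet{embleton}.

We take the null model of \citet{sb}, a stationary series plus modulated white noise, and give each band of each subject its own real positive semidefinite amplitude. The dimension $p$, the minimal band width $\delta$ and the minimal size of a change are fixed. Three conclusions follow. First, if the amplitudes have bandwidth $b\le\delta/(100p)$ and $n$ is at most polynomial in $T$, the minimax risk for the partition points is of exact order $1/(T\sqrt n)$. Here $b$ does not tend to zero, so every subject contributes a number of nuisance parameters proportional to $T$. Nevertheless, for large $n$, the error is smaller than the Fourier spacing $1/T$ of a whole record. Second, amplitudes within a small root mean square distance $\eta$ of this class add only $O(\eta/T)$ to the risk. For one record this gives the rate $1/T$ under any H\"older smoothness in rescaled time, and also under a small positive density of abrupt switches. Finally, the bands can be estimated consistently when $b\le\delta/100$, whatever $p$ is, and are not identifiable when $12\delta\le b\le 1/2$. The limit on the speed of the dynamics is thus set by the width of the bands and not by the accuracy sought.

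Two observations lead to the optimal rate. Pairs of times at which the band powers take the same values behave like pairs from a stationary series, however far apart they are, and such pairs are plentiful in any bounded sequence. Moreover, demodulation at a true partition point makes its contribution to long-lag covariances purely imaginary for all real amplitudes. This yields an estimating equation whose bias is negligible, so that pooling does not suffer from the incidental parameter problem of \citet{neyman}. We also use familiar devices: cross products of independent estimates for quadratic functionals \citep{bickel}, unbiased estimation of an approximating polynomial \citep{lepski,cai}, instrumental variables, and bisection.

Section~\ref{sec:method} gives the model, the estimators and the theorems. Section~\ref{sec:examples} applies them to several kinds of dynamics, and Section~\ref{sec:conclusion} discusses their limitations. Proofs are in the Appendix.

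\section{Methodology}\label{sec:method}

We first set up the model and a measure of band power that remains unbiased under fast modulation. It is used to count the partition points and to obtain preliminary locations. These are then refined to the optimal rate, and lower bounds close the section.

\subsection{Model}

Fix $p\ge1$, $\delta\in(0,1/5]$, $\kappa\in(0,1/3]$ and $b\in(0,1/2]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\preceq$ for the positive semidefinite order, and $\ave$ for an arithmetic mean. For a 1-periodic function $\chi$, put $\chi[k]=\int_{-1/2}^{1/2}\chi(\omega)e^{2\pi\ii\omega k}d\omega$.

Let $0=\omega_0<\omega_1<\dots<\omega_K<\omega_{K+1}=1/2$, where $K\ge0$ and the partition points $\omega_1,\dots,\omega_K$ are unknown, and let $B_j=\{\omega:\omega_{j-1}\le|\omega|<\omega_j\}$. For subjects $m=1,\dots,n$ we observe
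\begin{equation}\label{eq:model}
X^{(m)}_t=Y^{(m)}_t+\sum_{j=1}^{K+1}\sigma^{(m)}_j(t)\,Z^{(m)}_{j,t},
\qquad
Z^{(m)}_{j,t}=\int_{B_j}e^{2\pi\ii\omega t}\,dW^{(m)}(\omega),
\qquad t=1,\dots,T.
\end{equation}
Here $W^{(m)}$ is the random spectral measure of an i.i.d.\ $N(0,I_p)$ sequence. The background $Y^{(m)}$ is a centered stationary Gaussian series in $\mathbb R^p$ with autocovariances $f^{(m)}[h]$, where the spectral matrix $f^{(m)}$ is measurable and $0\preceq f^{(m)}\preceq I_p$. All the $W^{(m)}$ and $Y^{(m)}$ are independent. The amplitudes are deterministic real symmetric matrices with $0\preceq\sigma_j^{(m)}(t)\preceq I_p$. Other known upper bounds reduce to these by rescaling. We usually omit the index $m$.

The time-varying spectral matrix equals $f(\omega)+\sigma_j(t)^2$ on $B_j$. After its time average is removed, it is constant in frequency on each band, which is the structure postulated by \citet{sb}. We do not impose their summability conditions, since these make the spectrum continuous in frequency and so exclude jumps.

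A bounded sequence $\tau$ on $\mathbb Z$ is called \emph{$b$-band-limited} if $\sum_k\chi[k]\tau(t-k)=0$ for all $t$ and all 1-periodic $C^\infty$ functions $\chi$ that vanish on $[-b,b]$. Examples are sinusoids of frequency at most $b$, and any bounded sequence passed through a smooth filter supported in $[-b,b]$.

\begin{assumption}[Modulation bandwidth]\label{as:band}
There are $b$-band-limited sequences $\tau_j^{(m)}$ of real symmetric matrices, with $0\preceq\tau_j^{(m)}(t)\preceq I_p$, such that
\[
\frac1{nT}\sum_{m=1}^n\sum_{t=1}^T\max_j\big\|\sigma_j^{(m)}(t)-\tau_j^{(m)}(t)\big\|^2\le\eta^2 .
\]
\end{assumption}

\begin{assumption}[Width of the bands]\label{as:width}
$\omega_j-\omega_{j-1}\ge\delta$ for $j=1,\dots,K+1$.
\end{assumption}

\begin{assumption}[Size of the changes]\label{as:size}
Let $\Delta_j(t)=\sigma_j(t)^2-\sigma_{j+1}(t)^2$, with time average $\bar\Delta_j$. For $j=1,\dots,K$,
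\[
\frac1{nT}\sum_{m=1}^n\sum_{t=1}^T\big\|\Delta_j^{(m)}(t)-\bar\Delta_j^{(m)}\big\|^2\ge\kappa^2 .
\]
\end{assumption}

The last quantity is the discrete-time version of the population discrepancy of \citet{sb} at $\omega_j$, averaged over subjects. A change need not be present in every subject.

Let $\mathcal M(b,\eta)$ be the class of models \eqref{eq:model} that satisfy Assumptions~\ref{as:band}--\ref{as:size}. The loss of an estimated list $\widehat\omega=(\widehat\omega_1,\dots,\widehat\omega_{\widehat K})$ in $[0,1/2]$ is
\[
L(\widehat\omega)=\max_{j\le K}|\widehat\omega_j-\omega_j|\quad\text{if }\widehat K=K,
\qquad L(\widehat\omega)=1\quad\text{otherwise},
\]
with an empty maximum equal to zero. The positive constants $c$, $C$, $\bar\eta$ and $T_0$ depend only on $(p,\delta,\kappa,b)$, and $C_A$ depends in addition on an arbitrary exponent $A\ge1$. Their values may change from line to line. The estimators may use $(p,\delta,\kappa,b)$, but not $\eta$ or $A$.

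\subsection{Measuring band power under fast modulation}

Suppose that $b\le\delta/100$. For each value of $a\ge0$ used below, fix an even 1-periodic $C^\infty$ function $\varphi_{0,a}$ that equals one for $|\omega|\le a$, vanishes for $a+b\le|\omega|\le1/2$, and has integral $2a+b$ over a period. Put $\varphi_{\lambda,a}(\omega)=\varphi_{0,a}(\omega-\lambda)$. The \emph{probe} $(\lambda,a)$ consists of the two complex filter outputs
\begin{equation}\label{eq:probe}
U_t=\sum_{s=1}^T\varphi_{\lambda,a}[t-s]X_s,
\qquad
\widetilde U_t=\sum_{s=1}^T\varphi_{\lambda,a+3b}[t-s]X_s .
\end{equation}
Its \emph{footprint} is the interval $[\lambda-a-5b,\lambda+a+5b]$, and its \emph{power} is the real matrix
\[
P_{\lambda,a}(t)=(2a+b)^{-1}\re\big(U_t\widetilde U_t^*\big).
\]
The second filter is wide enough to pass all sidebands of the frequencies that reach the first. As a result, when $\eta=0$ and the footprint lies in $B_j$, the power has mean $\sigma_j(t)^2$ plus a constant, apart from the effect of the ends of the record.

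Put $\varepsilon=\kappa^2/(64p)$ and $\mathcal I=\mathbb Z\cap[\varepsilon T,(1-2\varepsilon)T]$. For real matrix series $F$ and $F'$ computed for each subject, define the pooled covariance over time
\[
[F,F']=\tfrac12\ave_{m\le n}\ \ave_{u,v\in\mathcal I}\big\langle F(u)-F(v),\,F'(u)-F'(v)\big\rangle .
\]
Let $Q_{\lambda,k}=P_{\lambda-kb,0}-P_{\lambda+kb,0}$. Our discrepancy measure is
\[
\widehat D(\lambda)=[Q_{\lambda,6},Q_{\lambda,17}].
\]
The square of a single contrast would contain a noise variance that does not vanish. The cross product avoids this term because the four footprints are disjoint.

\subsection{Counting the partition points}

The number of partition points and preliminary locations are obtained as follows.

\begin{itemize}
\item[Step 1.] Flag each $\lambda\in b\mathbb Z\cap[23b,1/2-23b]$ with $\widehat D(\lambda)>\kappa^2/4$.

\item[Step 2.] Select the smallest flagged point, discard all flagged points within $50b$ of it, and repeat. Call the selected points $\widehat\lambda_1<\dots<\widehat\lambda_{\widehat K}$.

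\item[Step 3.] For $\lambda=\widehat\lambda_j$, let $\widetilde\omega_j$ be the projection onto $[\lambda-22b,\lambda+22b]$ of
\begin{equation}\label{eq:iv}
\lambda+49b\,
\frac{\big[P_{\lambda,24b}-\frac12(P_{\lambda-35b,0}+P_{\lambda+35b,0}),\ Q_{\lambda,46}\big]}
{\max\big\{[Q_{\lambda,35},Q_{\lambda,46}],\ \kappa^2/4\big\}} .
\end{equation}
\end{itemize}

Step 3 rests on conservation of power. A probe that straddles $\omega_j$ measures a mixture of the two band powers, with weights that are linear in $\omega_j$. The ratio in \eqref{eq:iv} estimates these weights, using $Q_{\lambda,46}$ as an instrument.

\begin{theorem}\label{thm:first}
Let $b\le\delta/100$. There are $\bar\eta$ and $T_0$ such that, for all $\eta\le\bar\eta$, $T\ge T_0$, $n\ge1$ and $A\ge1$, uniformly over $\mathcal M(b,\eta)$,
\[
\Pr(\widehat K\ne K)\le\frac C{nT},
\qquad
E\,L(\widetilde\omega)\le C_A\Big(\frac1{\sqrt{nT}}+\eta+T^{-A}\Big).
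\]
\end{theorem}

\subsection{Comparing times in the same state}\label{sec:state}

Now suppose that $b\le\delta/(100p)$. Let $\lambda$ be within $22b$ of $\omega_j$, and let $V_t$ be the first output of the probe $(\lambda,24b)$. For $\eta=0$, and ignoring the ends of the record, Lemma~\ref{lem:ideal} gives at lag $h=t-s\ne0$
\[
E\,V_tV_s^*=\Gamma(h)+\frac{e^{2\pi\ii\omega_jh}}{2\pi\ii h}
\big\{\sigma_j(t)\sigma_j(s)-\sigma_{j+1}(t)\sigma_{j+1}(s)\big\}+O(|h|^{-A}),
\]
where $\Gamma$ comes from the background. Subtracting two pairs of times with the same lag removes $\Gamma$. The matrix in braces is real, so multiplying by $e^{-2\pi\ii\omega h}$ and taking real parts leaves a factor $\sin\{2\pi(\omega_j-\omega)h\}$.

To read off the sign of this factor, we need weights that are positively correlated with the matrix in braces. The probes do not supply that matrix: they are noisy, and they measure $\sigma_j^2$ only up to an unknown additive constant. But if the band powers at $t$ and $s$ agree, the matrix is simply $\Delta_j(t)$. We therefore concentrate the weights on such pairs.

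A \emph{state} is a pair $\xi=(\xi^-,\xi^+)$ of $p\times p$ matrices, representing the powers below and above $\omega_j$. For four states put
\begin{equation}\label{eq:dy}
d=(\xi_1^--\xi_1^+)-(\xi_2^--\xi_2^+),
\qquad
y=(\xi_1-\xi_3,\ \xi_2-\xi_4).
\end{equation}
Both are unchanged if the same constant is added to all four states. Let $\rho=\kappa^2/(2048p)$. Partition the set of quadruples of real symmetric matrices between $0$ and $I_p$ into $J$ cells of diameter at most $\rho$, and put $\gamma=\{\kappa^2/(6p)\}^2/(8J)$. With $\theta(x)=\min\{1,(x-1)_+\}$, define for real $d$ and $y$
\[
M_0(d,y)=d\;\theta(4\|d\|/\kappa)\,\{1-\theta(\|y\|/\rho)\}.
\]
By the Weierstrass theorem, fix a matrix-valued polynomial $M$ with real coefficients such that
\begin{equation}\label{eq:approx}
\|M(d,y)-M_0(d,y)\|\le\frac{\gamma\kappa^2}{16\sqrt p}
\qquad\text{when }\|d\|,\|y\|\le2\sqrt p .
\end{equation}

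To estimate $M$, let $(U^{\pm k},\widetilde U^{\pm k})$ be the probes $(\lambda\pm(24+11k)b,0)$ for $k=1,\dots,p$. With a second subscript denoting a coordinate, define the noisy state $\Xi_t=(\Xi_t^-,\Xi_t^+)$ by
\[
z_t=\sum_{k=1}^p\big(U^{-k}_{t,k}+U^{+k}_{t,k}\big),
\qquad
(\Xi_t^\pm)_{k,k'}=b^{-1}z_t\,\overline{\widetilde U^{\pm k}_{t,k'}} .
\]
Using \eqref{eq:dy}, expand $M$ as a polynomial in the entries of $\xi_1,\dots,\xi_4$. Divide each monomial by $k_1!\,k_2!\,k_3!\,k_4!$, where $k_1,\dots,k_4$ are its degrees in the four states. Let $\widehat M_{u,v,r,r'}$ be the real part of the resulting polynomial at $(\Xi_{u+r},\Xi_{v+r},\Xi_{u+r'},\Xi_{v+r'})$. The factorials correct for the noise in $\Xi_t$.

Finally, fix a compactly supported $C^\infty$ function $w:\mathbb R\to[0,1]$ with $w(x)=0$ for $|x|\le\gamma/2$ and $w(x)=1$ for $\gamma\le|x|\le1$. For an integer $1\le H\le\varepsilon T$, and with $h=r-r'$, define
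\begin{equation}\label{eq:score}
S_H(\omega)=H\ave\ w(h/H)\Big\langle\widehat M_{u,v,r,r'},\
\re\big\{e^{-2\pi\ii\omega h}\big(V_{u+r}V_{u+r'}^*-V_{v+r}V_{v+r'}^*\big)\big\}\Big\rangle .
\end{equation}
The average runs over $m\le n$, $u,v\in\mathcal I$ and $r,r'\in\{1,\dots,H\}$.

\subsection{Refining the locations}

When $|\omega-\omega_j|\le1/(4H)$, the sign of $S_H(\omega)$ indicates on which side of $\omega$ the partition point lies. We use longer lags as the location becomes more precise. Let $x_l=2^{-l}$ and $H_l=\min\{2^{l-6},\lfloor\varepsilon T\rfloor\}$, and let $l_0\ge6$ be a large integer depending only on $(p,\delta,\kappa,b)$. For each $j\le\widehat K$, compute \eqref{eq:score} with $\lambda=\widehat\lambda_j$ and continue as follows.

\begin{itemize}
\item[Step 4.] Let $\omega^{[l_0]}$ be a multiple of $x_{l_0}$ nearest to $\widetilde\omega_j$.

\item[Step 5.] For $l=l_0+1,\dots,\lceil\log_2(T\sqrt n)\rceil$, consider the eleven candidates $\omega^{[l-1]}+kx_l$, $k=-5,\dots,5$. Let $\omega^{[l]}$ be the smallest candidate at which $S_{H_l}\le0$, or the largest candidate if there is none. Return the last value as $\widehat\omega_j$.
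\end{itemize}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $b\le\delta/(100p)$. There are $l_0$, $\bar\eta$ and $T_0$ such that, for all $\eta\le\bar\eta$, $T\ge T_0$, $n\ge1$ and $A\ge1$,
\[
\sup_{\mathcal M(b,\eta)}E\,L(\widehat\omega)\le\frac{C_A}{T}\Big(\frac1{\sqrt n}+\eta+T^{-A}\Big).
\]
\end{theorem}

Neither $b$ nor $\eta$ has to tend to zero, and the backgrounds need no smoothness. In particular, a background may itself jump at or near a partition point.

\subsection{Limits on accuracy and identifiability}

The next theorem shows that the rate is optimal and that a restriction of the form $b=O(\delta)$ is necessary.

\begin{theorem}\label{thm:lower}
There is $T_0$ such that the following hold for all $T\ge T_0$ and $n\ge1$.
\begin{itemize}
\item[(a)] Every estimator has $\sup_{\mathcal M(b,0)}E\,L\ge c/(T\sqrt n)$. This remains true if $K$, the amplitudes and the background spectra are known.
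\item[(b)] If $12\delta\le b\le1/2$, then $\mathcal M(b,0)$ contains two models with different values of $K$ under which the data have the same distribution.
\end{itemize}
\end{theorem}

Combining Theorems~\ref{thm:main} and \ref{thm:lower}(a), the minimax risk satisfies
\[
\frac c{T\sqrt n}\le\inf_{\widehat\omega}\sup_{\mathcal M(b,\eta)}E\,L(\widehat\omega)\le\frac{C_A}{T\sqrt n}
\]
whenever $b\le\delta/(100p)$, $\eta\le\min\{\bar\eta,n^{-1/2}\}$, $T\ge T_0$ and $n\le T^{2A}$.

Some restriction on the phase of the amplitudes is also necessary. Suppose that complex amplitudes were allowed, and that the only modulated term were $2\re\{\sigma(t)\int_{\omega_1}^{\omega_2}e^{2\pi\ii\omega t}dW(\omega)\}$, with $\sigma$ of bandwidth $b/2$. Replacing $\sigma(t)$ by $e^{\pi\ii bt}\sigma(t)$ and lowering both end points by $b/2$ would leave the distribution unchanged. An error of order $b$ would then be unavoidable, just as the uncertainty principle suggests.

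\section{Examples}\label{sec:examples}

Assumption~\ref{as:band} follows from a simple condition on increments. Put
\[
\vartheta^2=\frac1{nT}\sum_{m=1}^n\sum_{t=1}^{T-1}\max_j\big\|\sigma_j^{(m)}(t+1)-\sigma_j^{(m)}(t)\big\|^2 .
\]

\begin{corollary}\label{cor:increments}
Let model \eqref{eq:model} satisfy Assumptions~\ref{as:width} and \ref{as:size}, and compute $\widehat\omega$ with $b=\delta/(100p)$. There is $\bar\vartheta>0$, depending only on $(p,\delta,\kappa)$, such that for $\vartheta\le\bar\vartheta$ and $T\ge T_0$,
\[
E\,L(\widehat\omega)\le\frac{C_A}T\Big(\frac1{\sqrt n}+\vartheta+T^{-A}\Big).
\]
\end{corollary}

Assumptions~\ref{as:width} and \ref{as:size} are in force in each of the following schemes.

\begin{enumerate}
\item \textbf{Rescaled time.} Suppose that the amplitudes are functions of $t/T$ in a fixed H\"older ball of exponent $\beta\in(0,1]$. Then $\vartheta=O(T^{-\beta})$. The risk is $O(1/T)$ for one record, and $O(1/(T\sqrt n))$ for $n\le T^{2\beta}$.

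\item \textbf{Block designs.} Suppose that each subject's amplitudes are constant between at most $N$ switching times, which are unknown and may differ across subjects. Then $\vartheta^2\le pN/T$. The risk is $O(1/T)$ as long as $N\le\bar\vartheta^2T/p$. This includes blocks of a fixed, sufficiently large length.

\item \textbf{Spontaneous fluctuations.} Let $\sigma_j(t)=\sum_k\chi[k]\Theta_{j,t-k}$, where $\chi$ is smooth and supported in $[-b,b]$ with $b\le\delta/(100p)$, the $\chi[k]$ are nonnegative and sum to one, and the $\Theta_{j,t}$ are arbitrary real symmetric matrices between $0$ and $I_p$. Then $\eta=0$, and the risk is $O(1/(T\sqrt n))$ for $n$ polynomial in $T$. If the $\Theta_{j,t}$ are random and independent of $W$ and $Y$, the bound holds conditionally on every realization that satisfies Assumption~\ref{as:size}.
\end{enumerate}

\section{Concluding remarks}\label{sec:conclusion}

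In model \eqref{eq:model}, longer records and additional subjects both sharpen the estimated bands, even though the dynamics neither slow down nor repeat across subjects. The rate is the same as if all amplitudes and backgrounds were known.

The results have several limitations. They concern rates for fixed $(p,\delta,\kappa,b)$, and no numerical study is reported. Steps 1--3 need only linear filters and sample covariances, but the polynomial of Section~\ref{sec:state} may have very high degree, and the constants it gives deteriorate rapidly as $p$ grows or $\kappa$ decreases. Steps 4 and 5 therefore establish what is attainable, and practical weights remain to be designed. The model is Gaussian and additive, the partition points are exactly shared, and only the background may have complex cross-spectra. Finally, we have not determined the sharp constant in the identifiability threshold, nor whether the factor $p$ in the bandwidth condition and the term $\eta/T$ in Theorem~\ref{thm:main} are necessary.

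\begin{thebibliography}{99}

\bibitem[Bagchi and Bruce(2021)]{bagchi}
Bagchi, P. and Bruce, S.~A. (2021). Adaptive frequency band analysis for functional time series. arXiv:2102.01784.

\bibitem[Bhatia(1997)]{bhatia}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Bickel and Ritov(1988)]{bickel}
Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Bruce et~al.(2020)]{bruce}
Bruce, S.~A., Tang, C.~Y., Hall, M.~H. and Krafty, R.~T. (2020). Empirical frequency band analysis of nonstationary time series. \emph{Journal of the American Statistical Association} 115, 1933--1945.

\bibitem[Cai and Low(2011)]{cai}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

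\bibitem[Chau and von Sachs(2016)]{chau}
Chau, J. and von Sachs, R. (2016). Functional mixed effects wavelet estimation for spectra of replicated time series. arXiv:1604.01191.

\bibitem[Dahlhaus(1997)]{dahlhaus}
Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Annals of Statistics} 25, 1--37.

\bibitem[Doppelmayr et~al.(1998)]{doppelmayr}
Doppelmayr, M., Klimesch, W., Pachinger, T. and Ripper, B. (1998). Individual differences in brain dynamics: important implications for the calculation of event-related band power. \emph{Biological Cybernetics} 79, 49--57.

\bibitem[Embleton et~al.(2020)]{embleton}
Embleton, J., Knight, M.~I. and Ombao, H. (2020). Multiscale modelling of replicated nonstationary time series. arXiv:2005.09440.

\bibitem[Gabrielaitis(2021)]{gabrielaitis}
Gabrielaitis, M. (2021). Fast and accurate amplitude demodulation of wideband signals. arXiv:2102.04832.

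\bibitem[Guillaumin et~al.(2016)]{guillaumin}
Guillaumin, A.~P., Sykulski, A.~M., Olhede, S.~C., Early, J.~J. and Lilly, J.~M. (2016). Analysis of nonstationary modulated time series with applications to oceanographic surface flow measurements. arXiv:1605.09107.

\bibitem[Janson(1997)]{janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Klimesch(1999)]{klimesch}
Klimesch, W. (1999). EEG alpha and theta oscillations reflect cognitive and memory performance: a review and analysis. \emph{Brain Research Reviews} 29, 169--195.

\bibitem[Lepski et~al.(1999)]{lepski}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Neyman and Scott(1948)]{neyman}
Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

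\bibitem[Parzen(1963)]{parzen}
Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. \emph{Sankhy\=a A} 25, 383--392.

\bibitem[Priestley(1965)]{priestley}
Priestley, M.~B. (1965). Evolutionary spectra and non-stationary processes. \emph{Journal of the Royal Statistical Society B} 27, 204--237.

\bibitem[Sundararajan and Bruce(2023)]{sb}
Sundararajan, R.~R. and Bruce, S.~A. (2023). Frequency band analysis of nonstationary multivariate time series. arXiv:2301.03664.

\bibitem[Taniguchi(2008)]{taniguchi}
Taniguchi, M. (2008). Non-regular estimation theory for piecewise continuous spectral densities. \emph{Stochastic Processes and their Applications} 118, 153--170.

\end{thebibliography}

\appendix
\section{Proofs}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and use three facts about a centered Gaussian vector with covariance matrix $\Sigma$.
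\begin{itemize}
\item \emph{Wick's formula:} the mean of a product of linear forms is the sum, over all pairings of the factors, of the products of the pairwise means \citep[Chapter 1]{janson}.
\item \emph{Hypercontractivity:} a polynomial $\Phi$ of degree at most $k$ satisfies $\|\Phi\|_4\le C(k)\|\Phi\|_2$ in any dimension \citep[Chapter 5]{janson}.
\item \emph{The Poincar\'e inequality:} a real polynomial satisfies $\Var\Phi\le E(\nabla\Phi^\top\Sigma\,\nabla\Phi)$ \citep[Chapter 3]{blm}. For complex $\Phi$ we apply it to the real and imaginary parts.
\end{itemize}

Define the \emph{ideal series} $X_t^\circ=Y_t+\sum_j\tau_j(t)Z_{j,t}$ for all $t\in\mathbb Z$. A superscript $\circ$ on a statistic means that it is computed from $X^\circ$, with the sums in \eqref{eq:probe} taken over $\mathbb Z$. Put
\[
G_j=\tau_j^2,\qquad \Delta_j^\circ=G_j-G_{j+1},\qquad
R_j(t,s)=\tau_j(t)\tau_j(s)-\tau_{j+1}(t)\tau_{j+1}(s).
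\]
If $\eta\le\kappa/50$ and $T\ge1/\varepsilon$, then for each integer $0\le r\le\varepsilon T$,
\begin{equation}\label{eq:signal}
\ave_{m\le n}\ \ave_{u,v\in\mathcal I}\|\Delta_j^\circ(u+r)-\Delta_j^\circ(v+r)\|^2\ge\kappa^2 .
\end{equation}
Indeed, the mean of $\|\Delta_j(t)-\Delta_j(s)\|^2$ over $m$ and $1\le t,s\le T$ is at least $2\kappa^2$. Since $\|\sigma^2-\tau^2\|\le2\|\sigma-\tau\|$, the same mean for $\Delta_j^\circ$ is at least $(\sqrt2\kappa-8\eta)^2\ge3\kappa^2/2$. Each term is at most $4p$, and \eqref{eq:signal} omits a fraction at most $8\varepsilon$ of the pairs. The loss is at most $32p\varepsilon=\kappa^2/2$.

\begin{lemma}\label{lem:ideal}
Consider ideal probes with footprints in $(0,1/2)$. Below, ``const'' denotes a matrix that does not depend on $t$.
\begin{itemize}
\item[(a)] Probes with pairwise disjoint footprints are independent. The product of any two output coordinates, taken without conjugation, has mean zero.
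\item[(b)] If the footprint of $(\lambda,a)$ lies in $B_j$, then $E\,U_t^\circ\widetilde U_t^{\circ*}=(2a+b)G_j(t)+\mathrm{const}$.
\item[(c)] If $\omega_j$ is the only partition point in the footprint and $|\omega_j-\lambda|\le a-2b$, then
\begin{equation}\label{eq:mixture}
E\,P^\circ_{\lambda,a}(t)=\frac{G_j(t)+G_{j+1}(t)}2+\frac{\omega_j-\lambda}{2a+b}\,\Delta_j^\circ(t)+\mathrm{const}.
\end{equation}
Moreover, there is a function $\Gamma$ such that, for $h=t-s\ne0$,
\begin{equation}\label{eq:lag}
\Big\|E\,U_t^\circ U_s^{\circ*}-\Gamma(h)-\frac{e^{2\pi\ii\omega_jh}}{2\pi\ii h}R_j(t,s)\Big\|\le C_A|h|^{-A}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{\lambda,a}$. The part of $U_t^\circ$ that does not come from $Y$ is
\[
\sum_j\int_{B_j}e^{2\pi\ii\omega t}\alpha_j(t,\omega)\,dW(\omega),
\qquad
\alpha_j(t,\omega)=\sum_k\varphi[k]e^{-2\pi\ii\omega k}\tau_j(t-k).
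\]
The numbers $\varphi[k]e^{-2\pi\ii\omega k}$ are the coefficients of $\nu\mapsto\varphi(\omega+\nu)$. Because $\tau_j$ is $b$-band-limited, $\alpha_j(t,\omega)=\tau_j(t)$ when $|\omega-\lambda|\le a-b$, and $\alpha_j(t,\omega)=0$ when $|\omega-\lambda|\ge a+2b$, distances being taken modulo one. The corresponding function for $\widetilde U^\circ$ equals $\tau_j(t)$ when $|\omega-\lambda|\le a+2b$ and vanishes outside the footprint.

Thus both outputs are integrals over the footprint against the spectral measures of the noise and the background. For the spectral measure of a real stationary series, increments over disjoint sets are orthogonal, and conjugation reflects a set about zero. Since all variables are jointly Gaussian, (a) follows.

The background contributes a constant to $E\,U_t^\circ\widetilde U_t^{\circ*}$. If $I$ is the intersection of $B_j$ with the footprint, band $j$ contributes
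\[
\int_I\alpha_j(t,\omega)\,d\omega\ \tau_j(t)=\sum_k\chi[k]\tau_j(t-k)\,\tau_j(t),
\qquad \chi(\nu)=\int_I\varphi(\omega+\nu)\,d\omega .
\]
In case (b), $\chi=2a+b$ on $[-b,b]$, which proves the claim. In case (c), $\chi(\nu)=a+b/2\pm(\omega_j-\lambda+\nu)$ on $[-b,b]$, with the plus sign for band $j$ and the minus sign for band $j+1$. The amplitudes are real, so taking real parts replaces $\chi[k]$ by $\re\chi[k]$, that is, it replaces $\chi$ by its even part. The even part equals the constant $a+b/2\pm(\omega_j-\lambda)$ on $[-b,b]$. This gives \eqref{eq:mixture}.

For \eqref{eq:lag}, let $\Gamma$ be the autocovariance of the filtered background. Bands $j'=j,j+1$ contribute
\[
\int_{B_{j'}}\alpha_{j'}(t,\omega)\alpha_{j'}(s,\omega)^*e^{2\pi\ii\omega h}\,d\omega .
\]
The factor in front of the exponential is smooth in $\omega$, and each derivative is bounded uniformly in $t$ and $s$. It vanishes near the ends of the footprint and equals $\tau_{j'}(t)\tau_{j'}(s)$ on $[\omega_j-b,\omega_j+b]$. Integrate by parts $\lceil A\rceil$ times. Only the first boundary term at $\omega_j$ is nonzero, and it has opposite signs for the two bands. The remaining integrals are $O(|h|^{-A})$.
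\end{proof}

The next lemma controls the fluctuations of our statistics and the passage from $X^\circ$ to $X$. Its point is that the factor $H$ in \eqref{eq:score} does not inflate the approximation error.

\begin{lemma}\label{lem:stable}
Let $\Psi$ be either $S_H(\omega)$, for fixed $\lambda$ and $\omega$, or one of the brackets in Steps 1 and 3, for fixed $\lambda$. In the latter case put $H=1$. Then, for $T\ge T_0$,
\[
|E\Psi-E\Psi^\circ|\le C\eta+C_AT^{-A},
\qquad
\|\Psi-E\Psi\|_4\le C\sqrt{H/(nT)} .
\]
\end{lemma}

\begin{proof}
\emph{Covariance bounds.} Fix a subject. For integers $t\in\mathcal T=[\varepsilon T,(1-\varepsilon)T]$, let $\mathbf U_t$ collect the real and imaginary parts of the outputs of the probes involved, and let $\mathbf E_t=\mathbf U_t-\mathbf U_t^\circ$. Let $\ell_k$ be the largest modulus of the $k$th coefficients of their filters. It decays faster than any power of $|k|$. Put $\eta_s=\max_j\|\sigma_j(s)-\tau_j(s)\|$ for $1\le s\le T$. For all other $s$, put $\eta_s=1$ and $X_s=0$.

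The series $Y$ and $Z_j$ are independent with spectral matrices at most $I_p$, and $K+1\le1/(2\delta)$. Hence, for deterministic vectors $y_s$,
\[
\Var\sum_s\langle y_s,X_s\rangle\le C\sum_s\|y_s\|^2,
\qquad
\Var\sum_s\langle y_s,X_s-X_s^\circ\rangle\le C\sum_s\eta_s^2\|y_s\|^2 ,
\]
and the first bound also holds for $X^\circ$. A linear form $\sum_t\langle g_t,\mathbf U_t\rangle$ equals $\sum_s\langle y_s,X_s\rangle$ with $\|y_s\|^2\le C\sum_t\ell_{t-s}\|g_t\|^2$, by the Cauchy--Schwarz inequality. The same $y_s$ represent the form for the ideal series. Therefore
\begin{equation}\label{eq:cov}
\Cov(\mathbf U),\ \Cov(\mathbf U^\circ)\preceq CI,
\qquad
\Cov(\mathbf E)\preceq\operatorname{diag}(e_t^2I),
\qquad e_t^2=C\sum_s\ell_{t-s}\eta_s^2 .
\end{equation}
Since $\mathcal T$ is at distance at least $\varepsilon T$ from the unobserved times, Assumption~\ref{as:band} gives
\begin{equation}\label{eq:e}
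\ave_{m\le n}\ \frac1T\sum_{t\in\mathcal T}e_t^2\le C\eta^2+C_AT^{-2A}.
\end{equation}
For a fixed polynomial $F$, \eqref{eq:cov} and H\"older's inequality give
\begin{equation}\label{eq:poly}
\|F(\mathbf U_t,\mathbf U_s)\|_4\le C,
\qquad
\|F(\mathbf U_t,\mathbf U_s)-F(\mathbf U_t^\circ,\mathbf U_s^\circ)\|_2\le C(e_t+e_s).
\end{equation}
Write $\partial_t$ for the gradient with respect to $\mathbf U_t$. By independence of the subjects and hypercontractivity, the second claim of the lemma follows if each subject's term in $\Psi$ has variance at most $CH/T$.

\emph{Brackets.} A subject's term is $\ave_{u,v}F(\mathbf U_u,\mathbf U_v)$ for a fixed polynomial $F$. Its gradient $\partial_t$ has $L^2$ norm at most $C/T$, so its variance is at most $C/T$ by the Poincar\'e inequality. The first claim follows from \eqref{eq:poly} and \eqref{eq:e}.

\emph{The statistic $S_H$.} Write $w(x)=\int\widehat w(\nu)e^{2\pi\ii\nu x}d\nu$ with $\widehat w$ integrable, and expand $\widehat M$ into monomials. A subject's term becomes a fixed finite linear combination of integrals against $\widehat w$ of expressions
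\[
\ave_{u,v\in\mathcal I}\zeta_{u,v}\zeta'_{u,v},
\qquad
\zeta_{u,v}=H^{-1/2}\sum_{r=1}^Hc_r\,F(\mathbf U_{u+r},\mathbf U_{v+r}),
\]
where $|c_r|=1$ and $\zeta'$ has the same form. The polynomial $F$ is a monomial in two noisy states times one coordinate of $V$, with possible conjugations. The noisy states are homogeneous quadratic in $\mathbf U$, so $F$ is odd. Thus $E\zeta_{u,v}=E\zeta^\circ_{u,v}=0$.

The gradient $\partial_t\zeta_{u,v}$ is nonzero for at most $2H$ values of $t$, and it has $L^4$ norm at most $CH^{-1/2}$. The Poincar\'e inequality and hypercontractivity give $\|\zeta_{u,v}\|_4\le C$, and likewise for $\zeta'$ and the ideal versions. A given $\mathbf U_t$ enters $\zeta_{u,v}\zeta'_{u,v}$ for a fraction at most $CH/T$ of the pairs $(u,v)$. Hence
\[
\Big\|\partial_t\ave_{u,v}\zeta_{u,v}\zeta'_{u,v}\Big\|_2\le C\sqrt H/T .
\]
A second application of the Poincar\'e inequality bounds the variance of this average by $CH/T$. Minkowski's inequality extends the bound to the integrals against $\widehat w$.

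For the first claim, regard $\zeta_{u,v}-\zeta^\circ_{u,v}$ as a function of $(\mathbf U^\circ,\mathbf E)$. The covariance matrix of this pair is at most twice its block diagonal part. By the Poincar\'e inequality, \eqref{eq:cov} and \eqref{eq:poly},
\begin{align*}
\|\zeta_{u,v}-\zeta_{u,v}^\circ\|_2^2
&\le C\sum_t\|\partial_t\zeta_{u,v}(\mathbf U)-\partial_t\zeta_{u,v}(\mathbf U^\circ)\|_2^2
+2\sum_te_t^2\,\|\partial_t\zeta_{u,v}(\mathbf U)\|_2^2\\
&\le\frac CH\sum_{r=1}^H\big(e_{u+r}^2+e_{v+r}^2\big).
\end{align*}
The same holds for $\zeta'$. Now use
$|E\zeta\zeta'-E\zeta^\circ\zeta'^{\circ}|\le C\|\zeta-\zeta^\circ\|_2+C\|\zeta'-\zeta'^{\circ}\|_2$,
average over $m,u,v$, and apply the Cauchy--Schwarz inequality and \eqref{eq:e}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:first}}]
A bracket is unchanged when constants are added to its arguments, and $E[F,F']=[EF,EF']$ for independent $F$ and $F'$. The four footprints in $\widehat D(\lambda)$ are disjoint and lie at distances between $b$ and $22b$ from $\lambda$. If no partition point is within $22b$ of $\lambda$, Lemma~\ref{lem:ideal} gives $E\widehat D^\circ(\lambda)=0$. If $\lambda$ is a grid point nearest to $\omega_j$, it gives $E\widehat D^\circ(\lambda)=[\Delta_j^\circ,\Delta_j^\circ]$, which is at least $\kappa^2/2$ by \eqref{eq:signal}.

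Choose $\bar\eta\le\kappa/50$ and $T_0$ so that the first bound of Lemma~\ref{lem:stable}, with $A=1$, is below $\kappa^2/8$. The grid has at most $1/(2b)$ points. By Chebyshev's inequality, outside an event of probability $C/(nT)$, every flagged point is within $22b$ of a partition point and every partition point has such a flagged point. Flagged points near the same partition point are then at most $44b$ apart, and those near different ones are at least $56b$ apart. So $\widehat K=K$ and $|\widehat\lambda_j-\omega_j|\le22b$ for all $j$.

Fix $j$ and a grid point $\lambda$ within $22b$ of $\omega_j$. The five footprints in \eqref{eq:iv} are disjoint and lie within $73b<\delta$ of $\omega_j$, and only the central one contains $\omega_j$. By Lemma~\ref{lem:ideal}, the ideal versions of the brackets in the numerator and denominator have means
\[
\frac{\omega_j-\lambda}{49b}\,[\Delta_j^\circ,\Delta_j^\circ]
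\qquad\text{and}\qquad
[\Delta_j^\circ,\Delta_j^\circ]\ge\kappa^2/2 .
\]
The distance from \eqref{eq:iv} to $\omega_j$ is therefore at most $C$ times the sum of the absolute deviations of the two brackets from these values. Projection does not increase it. Apply Lemma~\ref{lem:stable} and sum over the boundedly many pairs $(j,\lambda)$ to obtain the risk bound.

Chebyshev's inequality gives one further consequence. For any fixed $x>0$, with $\bar\eta$, $T_0$ and $C$ now depending also on $x$,
\begin{equation}\label{eq:start}
\Pr\big(\widehat K=K,\ |\widehat\lambda_j-\omega_j|\le22b\text{ and }|\widetilde\omega_j-\omega_j|\le x\text{ for all }j\big)\ge1-\frac C{nT}.
\end{equation}
\end{proof}

\begin{lemma}\label{lem:slope}
Let $b\le\delta/(100p)$, $\eta\le\kappa/50$ and $|\lambda-\omega_j|\le22b$. There is a constant $H_*$, depending only on $(p,\delta,\kappa,b)$, with the following property. If $H_*\le H\le\varepsilon T$ and $x=\omega_j-\omega$ satisfies $|x|H\le1/4$, then
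\[
|E\,S_H^\circ(\omega)-\beta xH|\le C_AH^{-A}
\]
for some number $\beta\ge\beta_0:=\gamma\kappa^2/8$.
\end{lemma}

\begin{proof}
\emph{Factorizing the mean.} The footprints of the central probe and the $2p$ side probes are disjoint and lie within $(51+11p)b<\delta$ of $\omega_j$. The side probes with a minus sign have footprints in $B_j$, and the others in $B_{j+1}$. By Lemma~\ref{lem:ideal}(a), $\widehat M^\circ$ is independent of $V^\circ$. For given $(m,u,v,r,r')$ put
\[
R=R_j(u+r,u+r')-R_j(v+r,v+r').
\]
This matrix is real, and $\|R\|\le4\sqrt p$. Insert \eqref{eq:lag}, with exponent $A+1$, into \eqref{eq:score}. The two terms $\Gamma(h)$ cancel, only lags $|h|\ge\gamma H/2$ have nonzero weight, and $\|E\widehat M^\circ\|\le C$. We obtain the stated expansion with
\begin{equation}\label{eq:beta}
\beta=\ave\ w(h/H)\,\frac{\sin(2\pi xh)}{2\pi xh}\,\big\langle E\widehat M^\circ_{u,v,r,r'},R\big\rangle .
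\end{equation}
The ratio is read as one when $xh=0$. It lies in $[2/\pi,1]$ because $|xh|\le1/4$.

\emph{Removing the noise from the weights.} By Lemma~\ref{lem:ideal}(a) and (b),
\[
E\,\Xi_t^\circ=(G_j(t),G_{j+1}(t))+\mathrm{const}.
\]
Let $q$ be a monomial of degree $k$ in the entries of a state. Then $b^kq(\Xi^\circ_t)$ is the product of $k$ copies of $z_t^\circ$ and $k$ conjugated output coordinates. By Lemma~\ref{lem:ideal}(a), a pairing in Wick's formula contributes only if it matches each copy of $z_t^\circ$ with a conjugated coordinate. There are $k!$ such pairings, all with the same value. Hence
\[
E\,q(\Xi_t^\circ)=k!\,q(E\,\Xi_t^\circ).
\]
For a product of four such monomials at times $t_1,\dots,t_4$, the pairings that stay within each monomial give the product of the four means. Every other pairing contains a covariance between two of the four times. Let $(d,y)$ be given by \eqref{eq:dy} for the states $(G_j(t),G_{j+1}(t))$ at the times $(t_1,\dots,t_4)=(u+r,v+r,u+r',v+r')$. The unknown constant cancels in \eqref{eq:dy}, and $M(d,y)$ is real. Therefore
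\[
\|E\widehat M^\circ_{u,v,r,r'}-M(d,y)\|\le C\sum_{1\le k<k'\le4}\|\Cov(\mathbf U^\circ_{t_k},\mathbf U^\circ_{t_{k'}})\| .
\]
By \eqref{eq:cov}, $\sum_s\|\Cov(\mathbf U_t^\circ,\mathbf U_s^\circ)\|^2\le C$ for each $t$. Average first over $r'$ for the pairs $(t_1,t_3)$ and $(t_2,t_4)$, and first over $v$ for the other four pairs. In each case one time is fixed and the other takes at least $H$ distinct values. So the right side has average at most $CH^{-1/2}$.

Together with \eqref{eq:approx}, this shows that replacing $E\widehat M^\circ$ by $M_0(d,y)$ changes \eqref{eq:beta} by at most $\gamma\kappa^2/4+CH^{-1/2}$. For large $H_*$ this is at most $3\gamma\kappa^2/8$. It remains to show that the expression with $M_0$ is at least $\gamma\kappa^2/2$.

\emph{Positivity.} The matrix $R-d$ is a signed sum of four terms $\tau(t)\{\tau(s)-\tau(t)\}$, in each of which $\|\tau(s)^2-\tau(t)^2\|\le\|y\|$. Positive semidefinite matrices satisfy $\|\tau-\tau'\|_{\rm op}\le\|\tau^2-\tau'^2\|_{\rm op}^{1/2}$ \citep[Theorem X.1.1]{bhatia}. Thus $\|R-d\|\le4\sqrt{p\|y\|}$.

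Where $M_0(d,y)\ne0$ we have $\|d\|\ge\kappa/4$ and $\|y\|\le2\rho$, so $\|R-d\|\le\kappa/8$ and $\langle d,R\rangle\ge\|d\|(\|d\|-\kappa/8)$. It follows that $\langle M_0(d,y),R\rangle\ge0$ always, and that
\begin{equation}\label{eq:matched}
\langle M_0(d,y),R\rangle\ge3\kappa^2/16
\qquad\text{if }\|d\|\ge\kappa/2\text{ and }\|y\|\le\rho .
\end{equation}

\emph{Counting pairs in the same state.} The matrix $d=\Delta_j^\circ(u+r)-\Delta_j^\circ(v+r)$ does not depend on $r'$. Let $\pi_{m,u,v}$ be the fraction of $r\in\{1,\dots,H\}$ with $\|d\|\ge\kappa/2$. Since $\|d\|^2\le4p$, \eqref{eq:signal} gives $\kappa^2\le\kappa^2/4+4p\ave\pi_{m,u,v}$. Hence $\ave\pi_{m,u,v}\ge\kappa^2/(6p)$.

Sort these values of $r$ according to which of the $J$ cells contains
\[
\big(G_j(u+r),G_{j+1}(u+r),G_j(v+r),G_{j+1}(v+r)\big).
\]
Any $r$ and $r'$ sorted into the same cell satisfy the conditions of \eqref{eq:matched}. By the Cauchy--Schwarz inequality, they make up a fraction at least $\pi_{m,u,v}^2/J$ of all pairs $(r,r')$. By Jensen's inequality, the overall fraction is at least $\{\kappa^2/(6p)\}^2/J=8\gamma$.

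For $H\ge1/\gamma$, the pairs with $|h|<\gamma H$ form a fraction at most $3\gamma$, and all other pairs have $w(h/H)=1$. The expression \eqref{eq:beta} with $M_0$ is therefore at least
\[
5\gamma\cdot\frac2\pi\cdot\frac{3\kappa^2}{16}>\frac{\gamma\kappa^2}2 . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix $j$ and a grid point $\lambda$ within $22b$ of $\omega_j$. Call a level $l>l_0$ \emph{good} if $(\omega_j-\omega)S_{H_l}(\omega)>0$ at every multiple $\omega$ of $x_l$ with $x_l\le|\omega-\omega_j|\le9x_l$, and \emph{bad} otherwise. These points are deterministic, there are at most 18 of them, and they satisfy $|\omega-\omega_j|H_l\le9/64<1/4$.

\emph{The search.} Suppose that $\widehat\lambda_j=\lambda$, that $|\omega^{[l-1]}-\omega_j|\le2x_{l-1}$, and that level $l$ is good. All candidates lie within $9x_l$ of $\omega_j$. Those not exceeding $\omega_j-x_l$ have $S_{H_l}>0$, and there is one in $[\omega_j+x_l,\omega_j+2x_l)$, where $S_{H_l}<0$. Hence $|\omega^{[l]}-\omega_j|\le2x_l$. Whatever happens later, the remaining steps move the estimate by at most $\sum_{k>l}5x_k=5x_l$. By induction, if $|\widetilde\omega_j-\omega_j|\le x_{l_0}$ and the levels $l_0+1,\dots,l$ are all performed and good, then
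\begin{equation}\label{eq:search}
|\widehat\omega_j-\omega_j|\le7x_l .
\end{equation}
This includes the case $l=l_0$.

\emph{Probability of a bad level.} By Lemmas~\ref{lem:stable} and \ref{lem:slope}, at each of the points above,
\begin{equation}\label{eq:margin}
\operatorname{sign}(\omega_j-\omega)\,E\,S_{H_l}(\omega)\ge\beta_0x_lH_l-C\eta-C_AH_l^{-A},
\end{equation}
provided that $H_l\ge H_*$. This holds for large $l_0$ and $T_0$. If $H_l=2^{l-6}$, the first term on the right is $\beta_0/64$. Using $A=1$, choose $l_0$ large and $\bar\eta$ small so that the other two terms total at most half of it.

We also require $6x_{l_0}\le b$. Then each $\widehat\omega_j$ is within $23b$ of $\widehat\lambda_j$, so the estimates are ordered and lie in $[0,1/2]$. Next decrease $\bar\eta$ and increase $T_0$ so that $T_0\ge2^{l_0}$ and \eqref{eq:start} holds with $x=x_{l_0}$. None of these choices depends on $A$.

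Now fix $A$, and put
\[
x_*=\frac{C_*}T\big(n^{-1/2}+\eta+T^{-A}\big),\qquad C_*\ge1 .
\]
If $H_l=\lfloor\varepsilon T\rfloor$ and $x_l\ge x_*$, the first term on the right of \eqref{eq:margin} is at least $\beta_0\varepsilon C_*(\eta+T^{-A})/2$. For $C_*$ large, depending on $A$, this is again at least twice the total of the other two. Thus the right side of \eqref{eq:margin} is at least $\beta_0x_lH_l/2$ for every $l>l_0$ with $x_l\ge x_*$. All these levels are performed, because $x_*\ge1/(T\sqrt n)$. Markov's inequality and Lemma~\ref{lem:stable} give
\[
\Pr(l\text{ is bad})\le\frac C{(nTx_l^2H_l)^2}\le\frac C{(nTx_l)^2}+\frac C{(nT^2x_l^2)^2}.
\]

\emph{The risk.} Let $\mathcal E$ be the event in \eqref{eq:start} with $x=x_{l_0}$. Let $l'$ be the first level after $l_0$ that is bad or has $x_{l'}<x_*$. On $\mathcal E\cap\{\widehat\lambda_j=\lambda\}$, \eqref{eq:search} bounds the error by $7x_{l'-1}=14x_{l'}$. Therefore
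\begin{align*}
E\big(|\widehat\omega_j-\omega_j|\,\mathbf 1_{\mathcal E\cap\{\widehat\lambda_j=\lambda\}}\big)
&\le14x_*+14\sum_{l>l_0:\,x_l\ge x_*}x_l\Pr(l\text{ is bad})\\
&\le14x_*+\frac C{n^2T^2x_*}+\frac C{n^2T^4x_*^3}\ \le\ Cx_* .
\end{align*}
Sum over the boundedly many pairs $(j,\lambda)$. The complement of $\mathcal E$ adds at most $C/(nT)\le Cx_*$ to the risk.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
(a) The class grows with $b$, so we may assume $b\le1/10$. For all subjects take $K=1$, $f=I_p$, $\sigma_1(t)=\frac12(1+\cos2\pi bt)I_p$ and $\sigma_2=0$. The quantity in Assumption~\ref{as:size} converges to $17p/128>1/9\ge\kappa^2$. Compare $\omega_1=1/4$ with $\omega_1=1/4+x$, where $x=1/(4T\sqrt{np})$. For large $T$ both models belong to $\mathcal M(b,0)$.

The covariance matrices $\Sigma$ and $\Sigma'$ of one record both dominate the identity, and each $p\times p$ block of their difference has norm at most $2x\sqrt p$. The sum of the two Kullback--Leibler divergences for the $n$ records is
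\[
\frac n2\operatorname{tr}\big\{(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big\}
\le\frac n2\|\Sigma-\Sigma'\|^2\le2npT^2x^2=\frac18 .
\]
By Pinsker's inequality the total variation distance is at most $1/4$. The two losses of any estimate sum to at least $x$, so one of the two risks is at least $3x/8$.

(b) Since $\delta\le1/24$, there is an integer $K_0$ with $\nu=1/(2K_0)\in[6\delta,12\delta]$. For $k\in\{1,3\}$ let $\varsigma_k(\omega)=\operatorname{sign}\cos(k\pi\omega/\nu)$. This function is even and 1-periodic, and $\varsigma_k(\omega+\nu)=-\varsigma_k(\omega)$. Take as partition points its $kK_0$ sign changes in $(0,1/2)$. Every band has width at least $\nu/6\ge\delta$.

Put $c_t=\cos2\pi\nu t$. Let $Y=0$, and give each band the amplitude $\frac12(1+\varsigma_kc_t)I_p$, where $\varsigma_k$ takes its value on that band. The amplitudes are $b$-band-limited and $\Delta_j(t)=\pm c_tI_p$, so both models belong to $\mathcal M(b,0)$ for large $T$. Their covariances are
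\begin{align*}
E\,X_tX_s^\top
&=\frac14\int_{-1/2}^{1/2}\{1+\varsigma_k(\omega)c_t\}\{1+\varsigma_k(\omega)c_s\}e^{2\pi\ii\omega(t-s)}d\omega\ I_p\\
&=\frac14\big\{(1+c_t^2)\mathbf 1_{t=s}+(c_t+c_s)\,\varsigma_k[t-s]\big\}I_p .
\end{align*}
The relation $\varsigma_k(\omega+\nu)=-\varsigma_k(\omega)$ forces $\varsigma_k[t-s]=0$ unless $e^{2\pi\ii\nu(t-s)}=-1$, and in that case $c_t+c_s=0$. The second term therefore vanishes. The two models have the same Gaussian distribution, although one has $K_0$ partition points and the other $3K_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:increments}}]
Let $\psi$ be a real, even, 1-periodic $C^\infty$ function supported in $[-b/2,b/2]$ modulo one, with $\int_{-1/2}^{1/2}\psi^2=1$. The periodic convolution $\chi=\psi*\psi$ is supported in $[-b,b]$, and its coefficients $\chi[k]=\psi[k]^2$ are nonnegative and sum to one.

Extend each $\sigma_j$ to $\mathbb Z$ by its values at $1$ and $T$, and set $\tau_j(t)=\sum_k\chi[k]\sigma_j(t-k)$. This sequence is $b$-band-limited and lies between $0$ and $I_p$. By Minkowski's inequality, the root mean square over $m$ and $1\le t\le T$ of $\max_j\|\sigma_j(t)-\sigma_j(t-k)\|$ is at most $|k|\vartheta$. Hence Assumption~\ref{as:band} holds with $\eta=\vartheta\sum_k|k|\chi[k]\le C\vartheta$, and Theorem~\ref{thm:main} applies.
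\end{proof}

\end{document}
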